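# Smoothing and Excess Volatility of the Optimal Consumption Ratio: Sharp Variance Bounds under Epstein-Zin Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal consumption-wealth ratio of an infinitely lived Epstein-Zin investor fluctuates less than the myopic ratio. The setting is the one-factor incomplete market of Bayraktar and Lawless: $\theta\in(0,1)$, the myopic ratio is bounded away from zero, and the state is ergodic under a distorted measure. Under the corresponding stationary law we compute the exact supremum of the quotient of the two variances, over all markets with a square-integrable myopic ratio. The supremum is finite precisely when the variational functional of the problem is convex. It then lies in $(1,4/3]$, and it equals $4/3$ at the edge of the convex regime. Sharpness follows from a characterisation, up to approximation, of the compactly supported joint laws of the two ratios. For risk aversion above one, non-negative interest rates and a physically ergodic state, a uniform bound on physical variances exists if and only if risk aversion and the elasticity of intertemporal substitution sum to at most two. Our method also gives a Shiller-type bound without linearisation: if a non-negative Markov-driven short rate is stationary under the pricing measure, the consol yield has at most $4/3$ times its variance, and this constant is optimal.

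**Keywords:** consumption smoothing, variance bounds, stochastic investment opportunities, calculus of variations

## 1 Introduction

An investor who expects current investment opportunities to last forever consumes a fraction $\kappa$ of her wealth per unit of time, the *myopic* ratio. An investor who anticipates changes consumes a different fraction $l^*$. In a linearised model $l^*$ is a weighted forecast of future values of $\kappa$, and so has the smaller variance. The numerical solutions of Bayraktar and Lawless [3] point the same way, with optimal consumption much flatter than its myopic benchmark. This paper asks whether such smoothing follows from optimality.

We work in the model of [3]. It has a scalar state variable, risk aversion $\gamma$, elasticity of intertemporal substitution (EIS) $1/\delta$, and $\theta=\frac{1-\gamma}{1-\delta}\in(0,1)$. The myopic ratio is bounded away from zero, and the state has a stationary density $\eta$ under a distorted measure. This is also the physical stationary density when shocks to the state carry no risk premium. The optimal policy is obtained by minimising a functional that contains an exponent $\nu>0$, determined by preferences and correlation. The functional is convex if and only if $\nu\ge1$. In [3] the loss of convexity is a technical obstacle. We show that it marks a change in the investor's behaviour.

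If $\nu\ge1$, every such market with $\kappa\in L^2(\eta)$ satisfies
$$\operatorname{Var}_\eta(l^*)\le\tfrac43\operatorname{Var}_\eta(\kappa).$$
The constant is optimal at $\nu=1$, and for no $\nu$ can it be replaced by one. If $\nu<1$, no constant works. The myopic ratio can then converge to a constant in mean square while the optimal ratio converges in law to a non-degenerate limit. More precisely, we find the best constant for every $\nu$ and every lower bound on $\inf\kappa/\mathbb E_\eta[\kappa]$. It equals one exactly when that lower bound is at least $1/(1+\nu)$.

The proof has three steps. First, the Hamilton-Jacobi-Bellman (HJB) equation yields linear inequalities for the joint law of $(\kappa,l^*)$ in which the state dynamics do not appear. Next, we construct markets showing that these are the only restrictions, up to approximation. Finally, we solve the resulting extremal problem by matching a pointwise inequality with a family of three-point laws.

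Risk premia move the threshold. Suppose that $1<\gamma<\delta$, that interest rates are non-negative, and that the state is also ergodic under the physical measure. Then physical variances obey a uniform bound if and only if $\gamma+1/\delta\le2$, whatever the correlation.

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 states the results, which Section 5 applies to examples. Section 6 proves the main theorem and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Literature Review

Infinite-horizon Epstein-Zin utility with $\theta\in(0,1)$ was constructed by Herdegen, Hobson and Jerome [15]. Bayraktar and Lawless [3] solve the consumption problem in one-factor markets by extending the variational method of Guasoni, Lawless and Tai [12]. Tai [22] obtains the solution through boundary value problems and also treats $\theta>1$. The case $\nu=1$ is the parameter restriction under which Kraft, Seifried and Steffensen [17] linearise the HJB equation.

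Existing comparisons between optimal and myopic consumption are pointwise. For power utility, Guasoni and Wang [13] bound $l^*$ by consumption ratios in fictitious markets. Gutekunst, Herdegen and Hobson [14] obtain bounds proportional to $\kappa$, with constants that depend on the model. Abi Jaber, Gutekunst, Herdegen and Hobson [1] carry the method of sub- and supersolutions to non-Markovian markets. These estimates do not compare the two variances uniformly over markets.

Variance bounds for present values go back to Shiller [20, 21] and LeRoy and Porter [18]. They rest on a linear present-value relation. When the discount rate is random, the relation is usually approximated first. This is done for long-term yields in [20], for price-dividend ratios in [9, 11], and for Epstein-Zin consumption in [10]. We make no such approximation.

The closest mathematical results concern the diffusive logistic equation, which formally corresponds to $\nu=-1$. Lou [19] compares the mean of its solution with the mean of the resource function, and Birch, Tsang and Young [5] bound the former using the mean and variance of the latter. Bai, He and Li [2] show that the ratio of the means has supremum $3$ on an interval, while Inoue and Kuto [16] show that it is unbounded in higher-dimensional balls. Those results concern means and constant diffusion coefficients.

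We borrow three standard devices: testing an equation against monotone functions of its solution [8], a Wronskian comparison argument in the spirit of [7], and solving for the diffusion coefficient when the stationary density is prescribed [4]. Basic facts about scalar diffusions can be found in [6]. To our knowledge, the following contributions are new.

(i) We find the best constant in the variance bound under $\eta$, and identify convexity of the functional as the condition for a uniform bound.

(ii) We characterise, up to approximation, the compactly supported joint laws of myopic and optimal consumption.

(iii) For $1<\gamma<\delta$ and non-negative interest rates, we find the exact preference threshold for a uniform bound under the physical stationary law.

## 3 Model

This section recalls the framework of [3] and the result that we take from it.

### 3.1 Market

The state $Y$ takes values in an open interval $E$. A safe asset earns the rate $r(Y_t)$, and $n$ risky assets follow
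$$\frac{dS^i_t}{S^i_t}=(r+\mu_i)(Y_t)\,dt+\sum_{j=1}^n\sigma_{ij}(Y_t)\,dZ^j_t,\qquad dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t .$$
The Brownian motions satisfy $d\langle Z^i,W\rangle_t=\rho_i(Y_t)\,dt$, and $|\rho|\in[0,1]$ is constant. Write $\Sigma=\sigma\sigma^\top$ and $\Upsilon=\sigma\rho a$.

### 3.2 Consumption-Investment Problem

The investor chooses portfolio weights $\pi$ and a consumption-wealth ratio $l\ge0$, which generate the wealth process $X$. She maximises $V_0$, where $V$ is the generalised utility process [15] associated with
$$V_t=\mathbb E\left[\int_t^\infty\frac{(l_sX_s)^{1-\delta}}{1-\delta}\big((1-\gamma)V_s\big)^{1-1/\theta}ds\,\Big|\,\mathcal F_t\right].$$
As in [3], time preference is absorbed into $r$.

**Standing Assumption.** The parameters $\gamma,\delta\in(0,\infty)\setminus\{1\}$ and $|\rho|$ are fixed, and $\theta\in(0,1)$.

### 3.3 Assumptions and Notation

Define
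$$\kappa=\Big(1-\frac1\delta\Big)\Big(r+\frac{\mu^\top\Sigma^{-1}\mu}{2\gamma}\Big),\qquad s=\Big(1-\frac1\gamma\Big)\rho^\top\sigma^{-1}\mu,\qquad\tilde b=b-as,$$
and
$$\nu=\frac{\gamma}{(\gamma+(1-\gamma)|\rho|^2)\,\delta\theta},\qquad p=\frac1\nu .$$
By a *market* we mean an interval $E$ and coefficients that satisfy the following conditions, which are Assumptions 3.1–3.5 of [3].

**Assumption 3.1.** Locally on $E$, the functions $r,\mu,b$ are $C^{1,\alpha}$ and $a^2,\Sigma,\Upsilon$ are $C^{2,\alpha}$, with $a>0$ and $\Sigma$ positive definite. The martingale problem for the returns and the state is well posed, and there is a locally equivalent martingale measure.

**Assumption 3.2.** $\inf_E\kappa>0$.

**Assumption 3.3.** The function $a^{-2}\exp(2\int^y\tilde b/a^2)$ is integrable. With $\eta$ denoting its normalisation to a probability density, $\int dy/(a^2\eta)$ diverges at both ends of $E$.

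We write $\mathbb E_\omega$ and $\operatorname{Var}_\omega$ for the mean and variance under a density $\omega$.

### 3.4 Variational Problem

The functional of [3] is
$$I(g)=\int_E\Big(\frac\nu2a^2(g')^2+\kappa g^2-\frac{2g^{2-\nu}}{2-\nu}\Big)\eta\,dy,\qquad g\ge0 .$$
It is convex for $\nu\ge1$. For $\nu<1$ and $\kappa\in L^1(\eta)$ it is strictly concave along small constant functions.

**Theorem 3.1** ([3, Theorems 3.1 and 4.1]). *The minimiser $g$ of $I$ is a bounded, strictly positive $C^2$ solution of*
$$\frac\nu2a^2g''+\nu\tilde b\,g'=\kappa g-g^{1-\nu},\tag{3.1}$$
*and the optimal consumption ratio is $l^*=g^{-\nu}$.*

We use only that $g$ is a bounded positive solution of (3.1). At $\nu=2$, where the formula for $I$ is undefined, our results are to be read as statements about such a solution.

## 4 Main result

For $\varepsilon\in[0,1)$, let $\mathcal M_\varepsilon$ be the class of markets in which $\kappa$ is non-constant, lies in $L^2(\eta)$, and satisfies $\inf\kappa\ge\varepsilon\,\mathbb E_\eta[\kappa]$. Set
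$$l_0=\frac1{1+\nu},\qquad M=\max_{0\le l\le1}(1-l)l^p=(1-l_0)\,l_0^p,\qquad B_\varepsilon(\ell)=M(\ell-\varepsilon)\ell^{-p}.$$
For $\varepsilon\ge l_0$ put $C(\nu,\varepsilon)=1$. For $\varepsilon<l_0$ put
$$C(\nu,\varepsilon)=\sup_{\varepsilon<\ell\le l_0,\ 0\le t<1}Q_\varepsilon(\ell,t),\qquad Q_\varepsilon(\ell,t)=\frac{(1-t)(1-\ell)^2+B_\varepsilon(\ell)}{(1-t)(1-\varepsilon)^2+t^2B_\varepsilon(\ell)}.\tag{4.1}$$

**Theorem 4.1.** *For every $\varepsilon\in[0,1)$,*
$$\sup_{\mathcal M_\varepsilon}\frac{\operatorname{Var}_\eta(l^*)}{\operatorname{Var}_\eta(\kappa)}=C(\nu,\varepsilon).$$

**Corollary 4.1.** *The best constant has the following properties.*

(i) *If $\nu\ge1$, then $1<C(\nu,0)\le C(1,0)=4/3$.*

(ii) *If $\nu<1$, then $C(\nu,0)=\infty$. The constant is finite for $\varepsilon>0$, and*
$$C(\nu,\varepsilon)\sim\frac{(p-1)^{p-1}}{(p+1)^{p+1}}\,\varepsilon^{1-p}\qquad\text{as }\varepsilon\downarrow0 .$$

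(iii) *$C(\nu,\varepsilon)=1$ if and only if $\varepsilon\ge1/(1+\nu)$.*

Sharpness comes from a description of the joint laws that optimality permits. Call a law on $(0,\infty)^2$ *attainable* if it is the weak limit of the laws of $(\kappa,l^*)$ under $\eta$ along a sequence of markets, with all these laws supported in one compact subset of $(0,\infty)^2$.

**Theorem 4.2.** *Let $(K,L)$ take values in a compact subset of $(0,\infty)^2$. Its law is attainable if and only if*
$$\mathbb E\big[(K-L)L^{-p}\psi(L)\big]\ge0\quad\text{for all bounded, continuous, non-decreasing }\psi.\tag{4.2}$$
*The approximating markets can be chosen with $\mu=0$, with any prescribed smooth positive stationary density, and with $\kappa$ taking values within $o(1)$ of $[\operatorname{ess\,inf}K,\operatorname{ess\,sup}K]$.*

The next result shows that the failure of smoothing for $\nu<1$ is not specific to the variance.

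**Corollary 4.2.** *Let $\nu<1$, and let $\mathsf m$ be any probability law with compact support in $(0,1]$. There are markets with $\mu=0$ and $\kappa_n\le2$ such that $\mathbb E_\eta[(\kappa_n-1)^2]\to0$, while the stationary law of $l^*_n$ converges weakly to $\mathsf m$.*

When $s\ne0$, the physical stationary law differs from $\eta$. For this case we take $1<\gamma<\delta$, the regime of the examples in [3], and define
$$\chi=\delta\theta\Big(1-\frac1\gamma\Big)|\rho|^2,\qquad\text{so that}\qquad p+\chi=\delta\theta=\frac{\gamma-1}{1-1/\delta}.\tag{4.3}$$

**Theorem 4.3.** *Let $1<\gamma<\delta$. Consider markets with $r\ge0$ in which $Y$ is positive recurrent under the physical measure, with stationary density $\Phi$, and $\kappa\in L^2(\Phi)$.*

(i) *If $\gamma+1/\delta\le2$, every such market satisfies*
$$\operatorname{Var}_\Phi(l^*)\le\frac{9}{4(1-\chi)^2}\operatorname{Var}_\Phi(\kappa)\le9\operatorname{Var}_\Phi(\kappa).$$

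(ii) *If $\gamma+1/\delta>2$, there is a sequence of such markets along which $\operatorname{Var}_\Phi(\kappa)\to0$ and $\operatorname{Var}_\Phi(l^*)$ has a positive limit.*

We do not claim that the constant in (i) is optimal.

### 4.1 The Hamilton-Jacobi-Bellman equation

We explain informally why convexity decides the question. Since $g=(l^*)^{-p}$, equation (3.1) can be written as
$$\Big(\frac\nu2a^2\eta\,g'\Big)'=(\kappa-l^*)(l^*)^{-p}\,\eta .\tag{4.4}$$
Integration gives $\mathbb E_\eta[(\kappa-l^*)(l^*)^{-p}]=0$. Consumption above the myopic level in some states is therefore offset by consumption below it in others, with weights $(l^*)^{-p}$.

Consider a set of persistent states, of probability $\alpha$, in which $\kappa$ is nearly zero and $l^*=\ell$. Its contribution to this balance is about $\alpha\ell^{1-p}$, while its contribution to $\operatorname{Var}_\eta(\kappa)$ is of order $\alpha$. The first is controlled by the second, uniformly in small $\ell$, only if $p\le1$. The factor $\ell^{1-p}$ is $g^{1-\nu}$, which is proportional to the derivative of the last term of $I$. Thus the same exponent governs convexity and the influence of rare states.

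For the proofs it is convenient to put $u=\log l^*$, which turns (3.1) into
$$\tfrac12a^2u''+\tilde b\,u'=e^u-\kappa+\tfrac p2a^2(u')^2 .\tag{4.5}$$

## 5 Examples

### 5.1 Classical models

Take $1<\gamma<\delta$ and $k_0,k_1>0$. Two of the examples in [3] have the following form.

- *Kim-Omberg:* $dY=b_0(b_1-Y)\,dt+a_0\,dW$ and $\kappa=k_0+k_1y^2$.
- *CIR:* $dY=b_0(b_1-Y)\,dt+a_0\sqrt Y\,dW$ and $\kappa=k_0+k_1y$, with $2b_0b_1>a_0^2$.

In the CIR calibration of [3], the pairs $(\gamma,\delta)=(2,3),(2,5),(4,5)$ all give $\nu<1$. They also give $\inf\kappa>0.97\,\mathbb E_\eta[\kappa]$ and $l_0<0.76$. Corollary 4.1(iii) therefore guarantees $\operatorname{Var}_\eta(l^*)\le\operatorname{Var}_\eta(\kappa)$ in these cases.

The inequality reverses in the same models when the state is persistent and $k_0$ is small.

**Proposition 5.1.** *In either model let $\rho=0$, and replace $(b_0,a_0^2)$ by $(\tau b_0,\tau a_0^2)$, which leaves $\eta=\Phi$ unchanged. Let $a$ denote the diffusion coefficient at $\tau=1$. As $\tau\downarrow0$,*
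$$\operatorname{Var}_\eta(l^*)-\operatorname{Var}_\eta(\kappa)=\tau(1+p)\,\mathbb E_\eta\Big[a^2\Big(\frac{\kappa'}\kappa\Big)^2\big(l_0\mathbb E_\eta[\kappa]-\kappa\big)\Big]+O(\tau^2).$$
*In the Kim-Omberg model, the coefficient of $\tau$ is positive for all sufficiently small $k_0$. The same holds in the CIR model if $2b_0b_1/a_0^2<1+p$.*

### 5.2 General state processes and consol yields

The upper bound needs neither a scalar state nor continuous paths.

**Proposition 5.2.** *Let $Y$ be a stationary right-continuous process in a Polish space. Let $\kappa,g$ be positive Borel functions with $g$ bounded, $\kappa(Y_0)\in L^2$ and $g(Y_0)^{1-\nu}\in L^1$. Suppose that*
$$\nu g(Y_t)-\int_0^t(\kappa g-g^{1-\nu})(Y_v)\,dv$$
*is a martingale. If $\kappa\ge\varepsilon\,\mathbb E[\kappa(Y_0)]$ and $C(\nu,\varepsilon)<\infty$, then $g(Y_0)^{-\nu}\in L^2$ and*
$$\operatorname{Var}\big(g(Y_0)^{-\nu}\big)\le C(\nu,\varepsilon)\operatorname{Var}\big(\kappa(Y_0)\big).$$

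With $\nu=1/\gamma$, this covers the optimal consumption ratio in the regime-switching model of [14, Theorem 3.7], provided the myopic ratios are positive. With $\nu=1$ it gives an exact counterpart of the variance bound in the linearised term-structure model of [20].

**Corollary 5.1.** *Under a pricing measure, let $Y$ be a stationary right-continuous Markov process in a Polish space, and let the short rate $r(Y)\ge0$ be square integrable. Define the consol yield by*
$$R(y)=\Big(\mathbb E_y\int_0^\infty e^{-\int_0^tr(Y_v)\,dv}\,dt\Big)^{-1},$$
*with $1/\infty=0$. Then $\operatorname{Var}(R(Y_0))\le\frac43\operatorname{Var}(r(Y_0))$ under that measure, and the constant $4/3$ cannot be reduced.*

## 6 Verification of the Bound

This section proves Theorem 4.1. We first state an integration-by-parts identity, in a form that covers both $\eta$ and $\Phi$.

**Lemma 6.1.** *Let $\omega$ be a positive probability density on $E$ and $\varsigma$ a continuous function, with $(a^2\omega)'=2(\tilde b+a\varsigma)\omega$. Suppose that $\int dy/(a^2\omega)$ diverges at both ends. Let $\kappa\in L^2(\omega)$ be positive and continuous, with $\varsigma^2/\kappa$ bounded. Let $u\in C^2(E)$ solve (4.5) and be bounded below, and put $l=e^u$ and $z=au'$.*

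*Then $\mathbb E_\omega[l^2+lz^2]<\infty$. Moreover, every Lipschitz, piecewise $C^1$ function $\phi$ on $[\inf l,\infty)$ satisfies*
$$\mathbb E_\omega\big[(\kappa-l)\phi(l)\big]=\mathbb E_\omega\Big[\tfrac12\big(l\phi'(l)+p\phi(l)\big)z^2+\varsigma\,\phi(l)z\Big].\tag{6.1}$$

**Corollary 6.1.** *In every market with $\kappa\in L^2(\eta)$, we have $l^*\in L^2(\eta)$, and the pair $(\kappa,l^*)$ satisfies (4.2) under $\eta$.*

The next lemma allows us to identify an explicit solution with the optimal policy.

**Lemma 6.2.** *Fix $a$ and $\tilde b$ satisfying Assumption 3.3. Let $0<\kappa_1\le\kappa_2$ be continuous and in $L^2(\eta)$. If $u_1,u_2$ solve (4.5) for $\kappa_1,\kappa_2$ respectively and are bounded below, then $u_1\le u_2$. In particular, when $\kappa\in L^2(\eta)$, equation (3.1) has at most one bounded positive solution.*

The last ingredient concerns two random variables and no dynamics.

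**Proposition 6.1.** *Let $K\in L^2$ be positive, with $K\ge\varepsilon\,\mathbb E[K]$. Let $L$ be bounded below by a positive constant, with $\mathbb E[L^{1-p}]<\infty$. If (4.2) holds and $C(\nu,\varepsilon)<\infty$, then*
$$\mathbb E\big[(L-\mathbb E[K])^2\big]\le C(\nu,\varepsilon)\operatorname{Var}(K).$$

*Proof of Theorem 4.1.* The upper bound follows from Corollary 6.1 and Proposition 6.1.

For the lower bound, suppose first that $0<\varepsilon<l_0$. Fix $\ell\in(\varepsilon,l_0]$ and $t\in[0,1)$, and put
$$j=\frac{B_\varepsilon(\ell)}{(1-t)(1-l_0)^2}.$$
For small $\alpha>0$, let $(K,L)$ have the following law.

| probability | $K$ | $L$ |
|---|---|---|
| $\alpha$ | $\varepsilon$ | $\ell$ |
| $j\alpha$ | $1-t(1-l_0)$ | $l_0$ |
| $1-(1+j)\alpha$ | $1$ | $1$ |

Since $M=(1-l_0)l_0^p$,
$$\mathbb E\big[(K-L)L^{-p}\psi(L)\big]=\alpha\,\frac{B_\varepsilon(\ell)}M\,\big(\psi(l_0)-\psi(\ell)\big).$$
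Hence (4.2) holds, and Theorem 4.2 provides markets whose variance quotients converge to $\operatorname{Var}(L)/\operatorname{Var}(K)$. These markets eventually lie in $\mathcal M_\varepsilon$, because $\min K=\varepsilon$ and $\mathbb E[K]<1$. As $\alpha\downarrow0$,
$$\frac{\operatorname{Var}(L)}{\operatorname{Var}(K)}\longrightarrow\frac{(1-\ell)^2+j(1-l_0)^2}{(1-\varepsilon)^2+jt^2(1-l_0)^2}=Q_\varepsilon(\ell,t).$$
Taking the supremum over $(\ell,t)$ settles this case.

The case $\varepsilon=0$ follows, since $\mathcal M_\varepsilon\subset\mathcal M_0$ and $Q_\varepsilon(\ell,t)\to Q_0(\ell,t)$ as $\varepsilon\downarrow0$. If $\varepsilon\ge l_0$, apply Theorem 4.2 to $K=L$ taking two values in $(\varepsilon,1]$. ∎

## 7 Conclusion

In the model of [3], optimal consumption need not be smoother than myopic consumption. Under $\eta$, its variance exceeds the myopic variance by at most one third when the functional is convex, and it can exceed it by any factor otherwise. In the non-convex regime, the possible amplification is governed by the lowest myopic ratio relative to the mean, however rarely that value occurs.

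Two questions remain open when state risk is priced: the best constant in Theorem 4.3(i), and the corresponding theory for $\gamma<1$.

## A Proofs

*Proof of Lemma 6.1.*

*Step 1 (The boundary terms vanish).* Put $F=\frac12a^2\omega u'$. By (4.5) and the inequality $|\varsigma z|\le\frac p4z^2+\varsigma^2/p$, there is a constant $c$ such that
$$F'=\big(l-\kappa+\varsigma z+\tfrac p2z^2\big)\omega\ \ge\ \big(l+\tfrac p4z^2-c\kappa\big)\omega .\tag{A.1}$$
Since $\kappa\omega$ is integrable, $F$ has a limit in $(-\infty,\infty]$ at the right end of $E$.

If this limit is negative, then $u'=2F/(a^2\omega)$ forces $u\to-\infty$, which is excluded. If it is positive, then $z^2\omega=4F^2/(a^2\omega)$ and (A.1) give, near the end,
$$\Big(-\frac1F\Big)'\ge\frac p{a^2\omega}-\frac{c\kappa\omega}{F^2}.$$
The integral of the left side stays bounded and that of the right side diverges, a contradiction. Hence the limit is zero. The left end is treated by reflecting $y$. Integrating (A.1) now shows that $l$ and $z^2$ lie in $L^1(\omega)$.

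*Step 2 (The identity).* Suppose that $\phi$ is constant for large arguments. Then $F\phi(l)$ vanishes at both ends of $E$. Almost everywhere, its derivative is the integrable function $F'\phi(l)+\frac12l\phi'(l)z^2\omega$. This gives (6.1).

With $\phi(l)=l\wedge n$ we obtain
$$\mathbb E_\omega\big[(l\wedge n)(l+\tfrac p4z^2)\big]\le c\,\mathbb E_\omega[\kappa\,(l\wedge n)].$$
The Cauchy-Schwarz inequality gives $\|l\wedge n\|_2\le c\|\kappa\|_2$, and monotone convergence yields $\mathbb E_\omega[l^2+lz^2]<\infty$. For general $\phi$, apply (6.1) to $\phi(\cdot\wedge n)$ and use dominated convergence. ∎

*Proof of Corollary 6.1.* Since $g$ is bounded, Lemma 6.1 applies with $\omega=\eta$ and $\varsigma=0$. Let $\psi$ be smooth and non-decreasing, with $\psi'$ compactly supported, and take $\phi(l)=l^{-p}\psi(l)$. Then $l\phi'+p\phi=l^{1-p}\psi'\ge0$, so (6.1) gives (4.2). The general case follows by bounded pointwise approximation of $\psi$. ∎

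*Proof of Lemma 6.2.* Let $l_i=e^{u_i}$, $F_i=\frac12a^2\eta u_i'$ and $\mathcal W=(l_1l_2)^{-p}(F_1-F_2)$. By Step 1 above, $\mathcal W$ vanishes at both ends of $E$. The equality in (A.1) gives
$$\mathcal W'=(l_1l_2)^{-p}\big[(l_1-l_2)+(\kappa_2-\kappa_1)\big]\eta .$$
Suppose that $(y_1,y_2)$ is a component of $\{u_1>u_2\}$. Then $\mathcal W$ is strictly increasing on it. However, $\mathcal W(y_1+)\ge0\ge\mathcal W(y_2-)$, whether the endpoints are interior to $E$ or not. This is a contradiction. ∎

*Proof of Proposition 6.1.* Condition (4.2) is preserved when $K$ and $L$ are multiplied by the same positive constant, so assume $\mathbb E[K]=1$. Write $C=C(\nu,\varepsilon)$.

*Step 1 (Choice of $t$).* Let $\varepsilon<l_0$. The numerator of $Q_\varepsilon(\ell,t)$ minus its denominator equals
$$(1-t)(\ell-\varepsilon)\big[(1+t)M\ell^{-p}-(2-\ell-\varepsilon)\big].$$
Since $M>(1-\varepsilon)\varepsilon^p$, this is positive for $t$ near $1$ and $\ell$ near $\varepsilon$. Hence $C>1$ when $\varepsilon<l_0$.

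In all cases, we may therefore define $t\in(0,1]$ by
$$Ct(2-t)=1,\tag{A.2}$$
and $t<1$ when $\varepsilon<l_0$.

*Step 2 (The test function).* Taking $\psi(l)=-(\varepsilon-l)^+$ in (4.2) shows that $L\ge\varepsilon$ almost surely.

Next take $\psi_n(l)=\min\{l^p(l-1)^+,n\}$, and put $\phi_n(l)=l^{-p}\psi_n(l)\le l$. Then
$$\mathbb E[\phi_n(L)^2]\le\mathbb E[L\phi_n(L)]\le\mathbb E[K\phi_n(L)].$$
Thus $\|\phi_n(L)\|_2\le\|K\|_2$, and $L\in L^2$ by monotone convergence.

Define
$$f(l)=\begin{cases}Ml^{-p},&l\le l_0,\\ 1-l,&l\ge l_0.\end{cases}$$
The function $-l^pf(l)$ is continuous, non-decreasing and bounded below. Truncating it from above in (4.2) and using dominated convergence gives
$$\mathbb E[f(L)(L-K)]\ge0.\tag{A.3}$$

*Step 3 (A pointwise inequality).* For numbers $\kappa\ge\varepsilon$ and $l\ge\varepsilon$ with $l>0$, put $k=1-\kappa$ and $x=1-l$. We claim that
$$H:=Ck^2-x^2-2Ct\,f(l)(k-x)\ge0.\tag{A.4}$$

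If $l\ge l_0$, then $f(l)=x$, and (A.2) gives $H=C(k-tx)^2$.

If $l<l_0$, then $f(l)\ge x>0$. For $k\le x$ it follows that $H\ge C(k-tx)^2$.

It remains to treat $l<l_0$ and $k>x$. Write
$$\frac H{x^2}=C\Big(\frac kx\Big)^2-1-2Ct\,\frac{M}{(1-l)l^p}\Big(\frac kx-1\Big).$$
Multiply both $k$ and $x$ by $(1-\varepsilon)/k\ge1$. This leaves $k/x$ unchanged, moves $\kappa$ to $\varepsilon$, and moves $l$ to some $\ell\in(\varepsilon,l]$. Since $(1-l)l^p$ increases on $(0,l_0)$, the quantity $H/x^2$ does not increase. It therefore suffices to check that
$$C(1-\varepsilon)^2-(1-\ell)^2-2Ct\,B_\varepsilon(\ell)\ge0.$$
By (A.2), $1-Ct^2=2Ct(1-t)$. After multiplication by $1-t>0$, the last display is thus exactly $Q_\varepsilon(\ell,t)\le C$, which holds by (4.1). This proves (A.4).

Evaluate (A.4) at $(K,L)$ and take expectations. By (A.3), $\mathbb E[(L-1)^2]\le C\,\mathbb E[(K-1)^2]$. ∎

*Proof of Theorem 4.2.* Necessity follows from Corollary 6.1 and weak convergence. For sufficiency put $D=(K-L)L^{-p}$. Constant functions $\psi$ and monotone limits in (4.2) give
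$$\mathbb E[D]=0,\qquad\mathbb E[D\mathbf 1_{\{L\le c\}}]\le0\quad\text{for all }c.$$

*Step 1 (Finitely many values).* Fix a small $h>0$. Partition the probability space according to the values of $\lceil L/h\rceil$ and $\lceil D/h\rceil$, discarding null sets. For the $i$th cell, let $w_i$ be its probability, $L_i$ the value of $h\lceil L/h\rceil$, and $D_i$ the conditional mean of $D$. Order the cells lexicographically by $(L_i,D_i)$, for $i=1,\dots,N$. If there is only one cell, list it twice with weights $1/2$.

Let $S_j=\sum_{i\le j}w_iD_i$. At the end of each block of equal $L_i$ we have $S_j=\mathbb E[D\mathbf 1_{\{L\le L_j\}}]\le0$. Within a block the $D_i$ are non-decreasing, so the partial sums are bounded by the larger of their values at the two ends. Hence all $S_j\le0$, and $S_N=0$.

Replace $D_1$ by $D_1-hw_N$ and $D_N$ by $D_N+hw_1$. Now
$$S_j<0\quad(1\le j<N),\qquad S_N=0,\qquad D_1<0<D_N.$$
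Put $K_i=L_i+L_i^pD_i$. On the $i$th cell, $(K,L)$ is within $O(h)$ of $(K_i,L_i)$, uniformly in $i$. By a diagonal argument, it suffices to approximate this discrete law.

*Step 2 (Smoothing).* Consider the step functions on $[0,1]$ that take the values $K_i$ and $L_i$ on consecutive intervals of length $w_i$. Extend them by constants and mollify at scale $1/n$. Add the function $v\mapsto v/n$ to the second one, obtaining $l_n$ with $l_n'>0$. Add a constant to the first one, obtaining $\kappa_n$, so that
$$J_n(v)=\int_0^v(\kappa_n-l_n)\,l_n^{-p}$$
vanishes at $v=1$. This constant tends to zero.

The functions $J_n$ converge uniformly to the piecewise linear interpolant of the $S_j$, which is negative on $(0,1)$. Moreover, $J_n'\to D_1$ uniformly near $0$ and $J_n'\to D_N$ uniformly near $1$. Hence $J_n<0$ on $(0,1)$ for large $n$.

*Step 3 (The market).* Let $\eta_0$ be a smooth positive density on $E$, with distribution function $P$. Define
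$$\kappa=\kappa_n\circ P,\qquad g=(l_n\circ P)^{-p},\qquad a^2=\frac{2\,J_n\circ P}{\nu\,\eta_0\,g'},\qquad b=\frac{(a^2\eta_0)'}{2\eta_0}.$$
Take $\mu=0$, $\sigma$ the identity, $\rho$ constant, and $r=\kappa/(1-1/\delta)$. All coefficients are smooth, and $a^2>0$ because $J_n\circ P$ and $g'$ are negative. We have $\tilde b=b$ and $\eta=\eta_0$. Also,
$$\int\frac{dy}{a^2\eta_0}=\int\frac{l_n'\,l_n^{-p-1}}{2|J_n|}\,dv,$$
which diverges at both ends because $J_n$ is Lipschitz and vanishes there. Thus $Y$ does not explode, and Assumptions 3.1–3.3 hold.

By construction, $g$ is a bounded positive solution of (4.4). Lemma 6.2 gives $l^*=l_n\circ P$. Since $P$ is uniformly distributed under $\eta_0$, the law of $(\kappa,l^*)$ converges to the discrete law of Step 1. Mollification does not enlarge the convex hull of the range, which gives the stated control of the supports. ∎

*Proof of Corollary 4.1.* Part (iii), and the strict inequality in (i), were shown in Step 1 of the proof of Proposition 6.1.

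For $\varepsilon<l_0$, let $B^*$ be the supremum of $B_\varepsilon$ on $(\varepsilon,l_0]$. The function $B\mapsto(1-t+B)/(1-t+t^2B)$ is increasing. Hence, when $B^*<\infty$,
$$Q_\varepsilon(\ell,t)\le\frac1{(1-\varepsilon)^2}\cdot\frac{1-t+B^*}{1-t+t^2B^*},\tag{A.5}$$
and $C(\nu,\varepsilon)$ is finite. Taking $t=0$ in (4.1) gives $C(\nu,\varepsilon)\ge B^*$.

(i) If $p\le1$ and $\varepsilon=0$, then $B^*=l_0(1-l_0)\le1/4$. Therefore
$$Q_0(\ell,t)\le\frac{5-4t}{(2-t)^2}=\frac43-\frac{(2t-1)^2}{3(2-t)^2}.$$
If $p=1$, then $B_0\equiv1/4$, and $Q_0(\ell,1/2)\to4/3$ as $\ell\downarrow0$.

(ii) If $p>1$, then $B^*=\infty$ for $\varepsilon=0$. For small $\varepsilon>0$, the maximum of $B_\varepsilon$ is at $\ell=p\varepsilon/(p-1)$, and
$$B^*=\frac{(p-1)^{p-1}}{(p+1)^{p+1}}\,\varepsilon^{1-p}.$$
Since $1-t+t^2B^*\ge1-1/(4B^*)$, the bound (A.5) gives $C(\nu,\varepsilon)/B^*\to1$. ∎

*Proof of Corollary 4.2.* Put $A=\int(1-l)l^{-p}\,\mathsf m(dl)$, and take $\ell>0$ below the support of $\mathsf m$. Define $\alpha$ by $\frac12\alpha\ell^{1-p}=(1-\alpha)A$. With probability $\alpha$ let $(K,L)=(\ell/2,\ell)$. Otherwise let $K=1$ and let $L$ have law $\mathsf m$.

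Then $D=(K-L)L^{-p}$ has mean zero and is non-negative on $\{L>\ell\}$. Hence $\mathbb E[D\psi(L)]\ge\psi(\ell)\mathbb E[D]=0$, which is (4.2). Since $p>1$, we have $\alpha\to0$ as $\ell\downarrow0$. Theorem 4.2 and a diagonal argument complete the proof. ∎

*Proof of Theorem 4.3.* By (4.3), the condition $\gamma+1/\delta\le2$ is equivalent to $p+\chi\le1$.

*Step 1 (A test inequality for part (i)).* Here $\gamma<2$, so $\chi\le1-1/\gamma<1/2$. Since $r\ge0$,
$$s^2\le\Big(1-\frac1\gamma\Big)^2|\rho|^2\,\mu^\top\Sigma^{-1}\mu\le2\chi\kappa.$$
Positive recurrence allows us to apply Lemma 6.1 with $\omega=\Phi$, $\varsigma=s$ and $l=l^*$. Suppose that $l\phi'+p\phi>0$ on a half-line $U$, and that $\phi=0$ outside $U$. Completing the square in $z$ in (6.1) gives
$$\mathbb E_\Phi\Big[\Big((\kappa-l)\phi+\frac{\chi\kappa\,\phi^2}{l\phi'+p\phi}\Big)\mathbf 1_{\{l\in U\}}\Big]\ge0.\tag{A.6}$$
This family of inequalities is preserved under a common scaling of $\kappa$ and $l$. Assume therefore that $\mathbb E_\Phi[\kappa]=1$, and put $k=1-\kappa$ and $x=1-l$.

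*Step 2 (States with $l<1$).* Take $\phi(l)=-(1/l-1)^+$, and put $\xi=(1-\chi)x$. On $\{l<1\}$,
$$l\phi'+p\phi=\frac{1-px}l\ge\frac{1-\xi}l .$$
Since $1-\xi-\chi x=l$, the integrand in (A.6) is at most $x(k-\xi)/(1-\xi)$. Hence
$$\mathbb E_\Phi\Big[\frac{\xi(k-\xi)}{1-\xi}\,\mathbf 1_{\{l<1\}}\Big]\ge0 .$$
For $0<\xi<1$ and $k\le1$ we have
$$\frac94k^2-\xi^2\ge\frac54\cdot\frac{\xi(k-\xi)}{1-\xi}.$$
Indeed, if $k\ge\xi$, then $(k-\xi)/(1-\xi)\le k$, so the right side is at most $\frac54k^2\le\frac94k^2-\xi^2$. If $k<\xi$, the right side is at most $\frac54\xi(k-\xi)$, and the claim follows from $9k^2-5k\xi+\xi^2\ge0$. Consequently,
$$(1-\chi)^2\,\mathbb E_\Phi[x^2\mathbf 1_{\{l<1\}}]\le\tfrac94\,\mathbb E_\Phi[k^2\mathbf 1_{\{l<1\}}].$$

*Step 3 (States with $l>1$).* Take $\phi(l)=(l-1)^+$. On $\{l>1\}$ we have
$$l\phi'+p\phi\ge l,\qquad\kappa-l\le|k|-|x|,\qquad\kappa|x|/l\le|x|+|k|.$$
The integrand in (A.6) is therefore at most $(1+\chi)|k||x|-(1-\chi)x^2$. The Cauchy-Schwarz inequality gives
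$$(1-\chi)^2\,\mathbb E_\Phi[x^2\mathbf 1_{\{l>1\}}]\le(1+\chi)^2\,\mathbb E_\Phi[k^2\mathbf 1_{\{l>1\}}].$$
Adding the two estimates and using $\chi<1/2$ proves (i).

*Step 4 (The markets for part (ii)).* Now $p+\chi>1$. Choose $c\in(0,1)$ and $A>0$ such that
$$q:=p+2\sqrt{c\chi}/A-A^{-2}>1 .$$
This is possible because the supremum of $q$ over $A$ is $p+c\chi$.

For $N\ge5$ let $E=(-N,-1)$, and choose two smooth functions as follows.

- The function $\kappa$ is non-decreasing, equals $e^{-N}/2$ on $(-N,-N+1]$, and equals $1$ on $[-N+2,-1)$.
- The function $\zeta$ is positive, equals $1$ on $[-N+1,-2]$, and equals the distance to the endpoint near each end of $E$. Its restriction to $[-2,-1)$ does not depend on $N$.

For a unit vector $\mathbf e$, take $\sigma$ the identity and
$$\rho=|\rho|\mathbf e,\qquad\mu=\sqrt{\frac{2\gamma c\kappa}{1-1/\delta}}\ \mathbf e,\qquad r=\frac{(1-c)\kappa}{1-1/\delta}.$$
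Then the myopic ratio is $\kappa$, and $s=\sqrt{2c\chi\kappa}$. Finally, put
$$a=A\zeta\sqrt{2\kappa},\qquad\tilde b=e^y-\kappa+\tfrac p2a^2,\qquad b=\tilde b+as.$$

Near each end of $E$, the coefficient $a$ vanishes linearly, while $b$ and $\tilde b$ point inwards and are bounded away from zero. For both drifts, the scale function therefore diverges at the ends and the speed measure is finite. The market price of risk is bounded, so all the assumptions hold. The function $u(y)=y$ solves (4.5), and Lemma 6.2 gives $l^*(y)=e^y$.

*Step 5 (The stationary law).* Let $G(y)=\exp\int_{-2}^y2b/a^2$. Then $\Phi$ is proportional to $\varphi=2G/a^2$, and $G'=b\varphi$.

Where $\zeta=1$ we have $b=e^y+qA^2\kappa$, so $2b/a^2\ge q$. Hence $G(y)\le e^{q(y+2)}$ on $[-N+1,-2]$. Also, $b\ge e^{-N}/2$ on all of $(-N,-N+2]$. It follows that
$$\int_{-N}^{-N+2}\varphi\,dy\le2e^NG(-N+2)\le2e^{4q}e^{-(q-1)N}\longrightarrow0 .$$
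On $[-N+2,-1)$, the function $\varphi$ is the restriction of a fixed positive integrable function on $(-\infty,-1)$. Therefore $\Phi$ converges in total variation to a fixed density, and the probability of $\{\kappa\ne1\}$ tends to zero. Since $\kappa$ and $l^*=e^y$ are bounded by one, (ii) follows. ∎

*Proof of Proposition 5.1.* Let $\mathcal L$ be the generator of $Y$ at $\tau=1$, and put
$$\mathcal N[h]=-\mathcal L\log h+\tfrac p2a^2(h'/h)^2.$$
Equation (4.5) reads $l^*+\tau\mathcal N[l^*]=\kappa$, and $\mathcal N$ is unchanged when its argument is multiplied by a positive constant.

The functions $f=\mathcal N[\kappa]$ and $f/\kappa$ are rational and bounded on the closure of $E$. Thus the first two derivatives of $f/\kappa$ are $O((1+|y|)^{-2})$. The coefficients of $\mathcal L$ grow at most linearly, and $\kappa'/\kappa$ is bounded. It follows that $\mathcal N[\kappa-\tau f]=f+O(\tau)$ uniformly on $E$.

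For $h_\pm=(1\pm c\tau^2)(\kappa-\tau f)$ we obtain
$$h_\pm+\tau\mathcal N[h_\pm]=\kappa\pm c\tau^2(\kappa-\tau f)+O(\tau^2),$$
with an error that is uniform in $y$ and independent of $c$. For $c$ large and $\tau$ small, Lemma 6.2 gives $h_-\le l^*\le h_+$. Hence $l^*=\kappa-\tau f+O(\tau^2\kappa)$. With $\bar\kappa=\mathbb E_\eta[\kappa]$, this yields
$$\operatorname{Var}_\eta(l^*)-\operatorname{Var}_\eta(\kappa)=-2\tau\,\mathbb E_\eta[f(\kappa-\bar\kappa)]+O(\tau^2).$$
Integration by parts gives
$$\mathbb E_\eta[f(\kappa-\bar\kappa)]=\tfrac12\,\mathbb E_\eta\big[a^2(\kappa'/\kappa)^2\big((1+p)\kappa-p\bar\kappa\big)\big].$$
Since $l_0=p/(1+p)$, the expansion follows.

Now let $k_0\downarrow0$. In the Kim-Omberg model, $(\kappa')^2/\kappa\le4k_1$ and $\bar\kappa$ stays bounded away from zero, while $\mathbb E_\eta[(\kappa'/\kappa)^2]\uparrow\mathbb E_\eta[4/y^2]=\infty$. In the CIR model, $\eta$ is a gamma density with shape $d=2b_0b_1/a_0^2>1$. The expectation in the statement converges to
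$$a_0^2k_1\Big(\frac{l_0\,d}{d-1}-1\Big),$$
which is positive when $d<1+p$. ∎

*Proof of Proposition 5.2.* Put $D=\kappa g-g^{1-\nu}$. Given $\psi$ as in (4.2), let $\Psi$ be a convex Lipschitz function with $\Psi'(x)=-\psi(x^{-\nu})$. Stationarity, convexity and the martingale property give
$$0=\nu\,\mathbb E\big[\Psi(g(Y_t))-\Psi(g(Y_0))\big]\ge\mathbb E\Big[\Psi'(g(Y_0))\int_0^tD(Y_v)\,dv\Big].$$
We have $D(Y_v)\to D(Y_0)$ in $L^1$ as $v\downarrow0$. This holds for bounded continuous functions by right continuity, and it extends to integrable functions by density and stationarity. Dividing by $t$ and letting $t\downarrow0$ gives (4.2) for $(K,L)=(\kappa(Y_0),g(Y_0)^{-\nu})$. Proposition 6.1 now applies. ∎

*Proof of Corollary 5.1.* Suppose first that $\inf r>0$. The bounded process $A_t=\int_t^\infty e^{-\int_t^vr(Y_w)\,dw}\,dv$ satisfies $dA_t=(r(Y_t)A_t-1)\,dt$. Its conditional expectation at time $t$ is $g(Y_t)$, where $g=1/R$. Hence $g(Y_t)-\int_0^t(rg-1)(Y_v)\,dv$ is a martingale, and Proposition 5.2 applies with $\nu=1$ and $\varepsilon=0$.

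In general, apply this case to $r+1/n$. The corresponding yields lie in $L^2$ and decrease to $R$, so the inequality passes to the limit.

For sharpness, take parameters with $\nu=1$, such as $(\gamma,\delta,|\rho|)=(3/2,2,0)$. In the markets constructed for Theorem 4.1, regard $\kappa$ as a short rate and the law of $Y$ as the pricing measure. By the Feynman-Kac formula, the bounded solution $g$ of (3.1) is the consol price. Hence $R=l^*$, and the variance quotients approach $C(1,0)=4/3$. ∎
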